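# A Short Proof of the $o(1/K)$ Rate of Monotone Hypergradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Bao showed that monotone hypergradient descent (OSGM-H) converges at rate $o(1/K)$ on smooth convex functions that are self-bounded, meaning that the Hessian vanishes as the optimal value is approached. This note gives a short, self-contained proof. Comparing one tangent line of the feedback function with one parabola yields $\limsup_K K(f(x^K)-f^\star)\le 2D^2/p$. Here $D$ bounds the distance from the late iterates to the optimal set, and $p$ locates the vertex of the parabola. Self-boundedness lets $p\to\infty$, which proves the theorem. If the initial level set is bounded, or the iterates approach the optimal set as the original proof supposes, one can instead let $D\to0$. The rate then follows from convexity and the descent lemma, with no self-boundedness assumption.

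## Contents

1. Introduction
2. Convergence Behavior of Monotone OSGM-H
3. Future Work
4. Conclusion

Appendix A. Proof of results in Section 2

## 1 Introduction

### 1.1 Problem Background

Hypergradient descent tunes the stepsize of gradient descent by running a second gradient method on the stepsize itself. Its monotone version discards every trial point that would raise the objective. The learned stepsize may be negative or very large, and many consecutive steps may be discarded, so progress has to be measured over many iterations.

The rate $o(1/K)$ has been explained by the growth of the stepsize in regions of low curvature. This note starts from the following question.

> *How much do we need to know about the learned stepsizes in order to prove the rate $o(1/K)$?*

One telescoping inequality is enough.

### 1.2 Previous work

Gao, Chu, Ye and Udell [3, 4] developed the online-learning analysis of hypergradient descent and obtained the rate $\mathcal O(1/K)$. Yu and Bao [1] improved this to $o(1/K)$ for self-bounded objectives. Gao and Yu [2] later presented the result in a blog post, again attributing it to stepsize growth under a vanishing Hessian. Only the abstract and opening of [2] were available for this note, so the detailed comparisons are with [1].

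The proof in [1] quotes a reduction from [4] and derives a regret bound from cocoercivity and Young's inequality. That bound contains the squared derivative of the feedback at a reference stepsize, with coefficient $\eta/(2(1-\eta L))$. The feedback and its derivative are then estimated near the optimal set and passed through a Cesàro average. This last step, [1, Lemma 4], takes the convergence of the iterates to the optimal set as a hypothesis.

Several ingredients of the present proof are known.

- The recursion for the reciprocal gap is classical [5, Section 2.1.5] and underlies the reductions in [3, 4].
- Telescoping the squared distance to a reference point is the standard analysis of online gradient descent [6]. It is applied to stepsizes in [1, 3, 4].
- The test point in the proof of Lemma 1 is modeled on the textbook proof of cocoercivity [5, Theorem 2.1.5].
- Letting the reference stepsize tend to infinity is the idea of [1].
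- Using the shrinking distance to the optimal set to turn $\mathcal O(1/K)$ into $o(1/K)$ appears in Lee and Wright [7, second proof of Theorem 2], who also credit earlier results, including one of Bertsekas. Their theorem needs bounded stepsizes and sufficient decrease at every step, so it does not apply to OSGM-H.

### 1.3 Contributions

The theorem of [1] is proved here from two short lemmas. The one-step inequality has no derivative remainder, so Young's inequality, the estimate of that remainder and the Cesàro argument all drop out. Convergence of the iterates is not assumed, and the endpoint $\eta=1/L$ is allowed.

If convergence of the iterates is assumed as in [1], or if the initial level set is bounded, the first lemma suffices. The rate $o(1/K)$ then holds for every smooth convex objective.

## 2 Convergence Behavior of Monotone OSGM-H

### 2.1 Notations

The symbol $\|\cdot\|$ stands for the Euclidean norm or the operator norm. Let $f^\star$ be the minimum of $f:\mathbb R^n\to\mathbb R$ and $\mathcal X^\star$ its set of minimizers. Along the iterates, write
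$$\delta_k:=f(x^k)-f^\star,\qquad g_k:=\nabla f(x^k).$$

### 2.2 Monotone OSGM-H Algorithm

At a point with $\nabla f(x)\ne0$, the hypergradient feedback and its derivative are
$$h_x(t):=\frac{f(x-t\nabla f(x))-f(x)}{\|\nabla f(x)\|^2},\qquad h_x'(t)=-\frac{\langle\nabla f(x-t\nabla f(x)),\nabla f(x)\rangle}{\|\nabla f(x)\|^2}.$$

**Algorithm 1 (Monotone OSGM-H).** Given $x^1\in\mathbb R^n$, $\alpha_1\in\mathbb R$ and $\eta>0$, repeat for $k=1,2,\dots$
$$x^{k+1}\in\operatorname*{arg\,min}_{z\in\{x^k,\;x^k-\alpha_kg_k\}}f(z),\qquad \alpha_{k+1}=\alpha_k-\eta\,h'_{x^k}(\alpha_k).$$

If an iterate is optimal, the method stops and there is nothing to prove. We may therefore suppose that $0<\delta_{k+1}\le\delta_k$ for all $k$.

### 2.3 Mathematical Background

The standing assumptions are:

- $f$ is convex and $\mathcal X^\star\neq\emptyset$;
- $\nabla f$ is $L$-Lipschitz on $\mathbb R^n$;
- $0<\eta\le1/L$.

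The radius of the initial level set is
$$\Delta:=\sup\{\operatorname{dist}(x,\mathcal X^\star):f(x)\le f(x^1)\}.$$
In [1] it is defined as a maximum and used as a finite constant. Its finiteness is stated explicitly below where it is needed.

**Definition 1 (Self-boundedness [1]).** The function $f$ is *self-bounded* if it is twice differentiable and, for every $\varepsilon>0$, there is $\theta>0$ such that $\|\nabla^2f(x)\|\le\varepsilon$ whenever $f(x)-f^\star\le\theta$.

**Definition 2 (Admissible stepsize).** A number $p>0$ is *admissible* at $x\notin\mathcal X^\star$ if
$$h_x(t)\le-\frac p2+\frac{(t-p)^2}{2\eta}\qquad\text{for all }t\in\mathbb R.\tag{1}$$

The function $h_x$ is convex, with $h_x(0)=0$ and $h_x'(0)=-1$. By Cauchy–Schwarz, $h'_x$ is Lipschitz with constant $L\le1/\eta$. Integrating gives the descent lemma,
$$h_x(t)\le-t+\frac{t^2}{2\eta}=-\frac\eta2+\frac{(t-\eta)^2}{2\eta}.\tag{2}$$
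Thus $p=\eta$ is admissible at every $x\notin\mathcal X^\star$.

### 2.4 Convergence Analysis

**Theorem 1 (Rate of monotone OSGM-H).** *Under the standing assumptions, and for any $\alpha_1\in\mathbb R$, Algorithm 1 satisfies*
$$f(x^K)-f^\star=o(1/K)$$
*in each of the following cases:*

*(a) $f$ is self-bounded and $\Delta<\infty$;*

*(b) the level set $\{x:f(x)\le f(x^1)\}$ is bounded or, more generally, $\operatorname{dist}(x^k,\mathcal X^\star)\to0$.*

Case (a) is the theorem of Yu and Bao. Both cases rest on the following bound.

**Lemma 1 (Tail bound).** *Suppose that, for every $k\ge N$, the number $p$ is admissible at $x^k$ and $\operatorname{dist}(x^k,\mathcal X^\star)\le D$. Then*
$$\limsup_{K\to\infty}K\delta_K\le\frac{2D^2}{p}.\tag{3}$$

The second lemma is used only in case (a). It takes the place of the local descent estimate [1, Lemma 1].

**Lemma 2 (Flat level sets admit long steps).** *Let $f$ be twice differentiable, $x\notin\mathcal X^\star$ and $p\ge\eta$. If $\|\nabla^2f(y)\|\le1/p$ whenever $f(y)\le f(x)$, then $p$ is admissible at $x$.*

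**Convergence rate (proof of Theorem 1).** If $\Delta<\infty$, then by (2) and monotonicity Lemma 1 applies with $N=1$, $p=\eta$ and $D=\Delta$. In particular, $\delta_k\to0$.

(a) Fix $p\ge\eta$. Since $\delta_k\to0$, self-boundedness and Lemma 2 make $p$ admissible at $x^k$ for all large $k$. So (3) holds with $D=\Delta$ and every $p\ge\eta$. Let $p\to\infty$.

(b) If the level set is bounded, then $\Delta<\infty$ and so $\delta_k\to0$. Every cluster point of the bounded sequence $(x^k)$ is then optimal, which gives $\operatorname{dist}(x^k,\mathcal X^\star)\to0$. Whenever this distance tends to zero, (3) holds with $p=\eta$ and every $D>0$. Let $D\to0$. $\square$

Appendix A proves the two lemmas.

## 3 Future Work

By case (b), the qualitative rate $o(1/K)$ does not distinguish self-bounded objectives from other smooth convex objectives with bounded level sets. Measuring the benefit of vanishing curvature therefore calls for explicit exponents, a question raised in [1]. Inequality (6) below holds at every finite horizon and could be restarted with increasing values of $p$ for this purpose.

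The other question in [1], the removal of global smoothness, is not addressed here. Global smoothness is what makes (1) hold on the whole real line.

## 4 Conclusion

The rate $o(1/K)$ of monotone OSGM-H follows from the single bound $2D^2/p$. Self-boundedness makes $p$ arbitrarily large, while convergence to the optimal set makes $D$ arbitrarily small. Either effect is sufficient.

## Appendix

## A Proof of results in Section 2

### A.1 Proof of Lemma 1

Fix $k\ge N$, and put $h:=h_{x^k}$ and $s:=h'(\alpha_k)$.

**Step 1: The tangent lies below the parabola.** By convexity and (1), for every real $t$,
$$h(\alpha_k)+s(t-\alpha_k)\le-\frac p2+\frac{(t-p)^2}{2\eta}.$$
Take $t=p+\eta s$ and use $\alpha_{k+1}=\alpha_k-\eta s$:
$$-h(\alpha_k)\ \ge\ \frac p2-s(\alpha_k-p)+\frac{\eta s^2}{2}\ =\ \frac p2+\frac{(\alpha_{k+1}-p)^2-(\alpha_k-p)^2}{2\eta}.\tag{4}$$

**Step 2: Telescope.** Convexity of $f$ gives $\delta_k\le\|g_k\|\operatorname{dist}(x^k,\mathcal X^\star)$, so $0<\delta_{k+1}\le\delta_k\le D\|g_k\|$. Together with $f(x^{k+1})\le f(x^k-\alpha_kg_k)$, this yields
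$$\frac{D^2}{\delta_{k+1}}-\frac{D^2}{\delta_k}=\frac{D^2(\delta_k-\delta_{k+1})}{\delta_k\delta_{k+1}}\ \ge\ \frac{\delta_k-\delta_{k+1}}{\|g_k\|^2}\ \ge\ -h(\alpha_k).\tag{5}$$
Combine (4) and (5), sum over $N\le k<K$, and drop the nonnegative terms $D^2/\delta_N$ and $(\alpha_K-p)^2/(2\eta)$ from the right-hand side:
$$\frac{D^2}{\delta_K}\ \ge\ \frac{(K-N)\,p}{2}-\frac{(\alpha_N-p)^2}{2\eta}.\tag{6}$$
Dividing by $K$ and letting $K\to\infty$ gives (3). $\square$

### A.2 Proof of Lemma 2

Put $h:=h_x$, and let $q(t)$ be the right-hand side of (1). Since $h''(t)\le\|\nabla^2f(x-t\nabla f(x))\|$, the hypothesis gives $h''(t)\le1/p$ wherever $h(t)\le0$.

**Step 1: The interval $[0,p]$.** Recall that $h'(0)=-1$. If $h'$ had a first positive zero $\tau<p$, then $h\le0$ on $[0,\tau]$, and the mean value theorem would give $1=h'(\tau)-h'(0)\le\tau/p<1$. Hence on $[0,p]$ we have $h'\le0$, so $h\le0$ and $h''\le1/p$. By Taylor's theorem and $p\ge\eta$,
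$$h(t)\le-t+\frac{t^2}{2p}=-\frac p2+\frac{(t-p)^2}{2p}\le q(t),\qquad 0\le t\le p.$$

**Step 2: The whole line.** The function $q-h$ is convex, because $h''\le L\le1/\eta=q''$. Its slope is $1-p/\eta\le0$ at $0$ and $-h'(p)\ge0$ at $p$. It therefore attains its minimum over $\mathbb R$ in $[0,p]$, where it is nonnegative by Step 1. This proves (1). $\square$
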